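\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Stable Minima of ReLU Networks Need Weight Decay $n^{-2/3}$\\ to Escape the Curse of Dimensionality: A Sharpness--Norm Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flat two-layer ReLU networks can suffer from the curse of dimensionality, while networks trained with enough weight decay do not. We determine how much weight decay is enough. For step size $\eta$, weight decay $\lambda\le\eta$ and $n$ samples from any distribution on the $d$-dimensional unit ball, every stable minimum has generalization gap $\widetilde O(\sqrt d\,(\eta\lambda^3n^2)^{-1/4})$. In dimension $d\asymp\log n$ we construct local minima that attract gradient descent and attain this bound up to logarithms. For uniform inputs on a ball of fixed dimension we construct flat solutions that attain it up to a factor $n^{O(1/d)}$. At a constant step size the curse therefore disappears at $\lambda= n^{-2/3}$, polynomially below the value $n^{-1/2}$ that weight decay requires on its own. Between these two values, flatness and weight decay together guarantee generalization on every distribution, although neither does separately. The exponents come from a tight tradeoff: a network that fits $n$ random labels satisfies $\text{sharpness}\times\|\theta\|^6\gtrsim n^2/(d\log n)^2$.
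\end{abstract}

\section{Introduction}

Gradient descent (GD) with step size $\eta$ cannot settle stably at a minimum whose sharpness, the top eigenvalue of the Hessian, exceeds $2/\eta$ \citep{wu2018,cohen2021}. A large step size thus acts as a regularizer. For two-layer ReLU networks with one input, its effect resembles that of weight decay \citep{mulayoff2021,qiao2024}.

\citet{liang2025} showed that the resemblance ends in higher dimensions. For uniform inputs on the unit ball, they placed the worst-case generalization gap of bounded flat solutions between $n^{-2/(d+1)}$ and $n^{-1/(2d+4)}$. The cause is \emph{neural shattering}: a neuron that fires on few inputs can carry a large weight and still add little curvature. They contrasted this with weight decay, whose rates do not degrade exponentially with $d$.

In practice the two regularizers are used together, and the weight decay $\lambda$ is small. The lower bound of \citet{liang2025} does not reach this regime. Its neurons fire on no training point, so any $\lambda>0$ destroys stationarity. Its squared parameter norm is at least of order $n$, so the penalized loss is unbounded once $\lambda\gg1/n$. On the other side, distribution-free norm bounds give a gap of $1/(\lambda\sqrt n)$, which is vacuous for $\lambda\le n^{-1/2}$. This leaves the following question.

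\begin{center}
\itshape Up to what amount of weight decay does the curse of dimensionality for stable minima persist?
\end{center}

The answer is $\lambda_\star=(\eta n^2)^{-1/3}$. We also find the rate at which the gap falls beyond $\lambda_\star$.

\subsection{Contributions}

\begin{enumerate}[leftmargin=2em]
\item We prove that fitting random labels at sharpness $S$ requires $\|\theta\|^2\gtrsim(n^2/S)^{1/3}$, up to a power of $d\log n$. On the Boolean cube this is attained for every $2\le S\le\sqrt n$ (Theorem~\ref{thm:law}).

\item We bound the gap of stable minima by $\widetilde O(\sqrt d\,(\lambda_\star/\lambda)^{3/4})$ for every input distribution on the ball (Theorem~\ref{thm:upper}). We show that none of the exponents of $n$, $\eta$ and $\lambda$ can be improved, even for nondegenerate local minima that attract GD (Theorem~\ref{thm:minima}).

\item For the uniform distribution studied by \citet{liang2025}, we prove the same lower bound for flat solutions up to a factor $n^{-4/d}$ (Theorem~\ref{thm:ball}). Their curse of dimensionality thus extends to $\lambda=n^{-2/3}$ and to no larger power of $n$. The same threshold governs the mean-squared error (Theorem~\ref{thm:mse}).
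\end{enumerate}

The lower bounds rest on two ideas.

\paragraph{Shattering into large groups.} Isolating single points is too expensive in norm. At the threshold, our networks cut the sample into about $n^{1/3}$ groups of $n^{2/3}$ points. They fit each group through cancellation among many neurons that fire only there.

\paragraph{Exact minima by concentration of a fixed point.} To obtain true local minima, we design a distribution for which such a network is stationary at the population level. We must then show that sampling noise changes the activation pattern of \emph{none} of up to $n/\mathrm{polylog}(n)$ neurons. Strong convexity controls only the average neuron. We control all of them by bounding the operator norm of a discrete Jacobian (Lemma~\ref{lem:fixed}).

\subsection{Related Work}

\paragraph{Stable minima and data geometry.} The fact that sharpness controls a data-weighted path norm is due to \citet{mulayoff2021} and \citet{nacson2023}, and without interpolation to \citet{qiao2024} and \citet{liang2025}. We use a version of their inequality. \citet{liang2026geometry} treat other input distributions. They construct flat interpolants for arbitrary data on a sphere, so flatness alone admits no distribution-free bound. \citet{liang2026conv} study convolutional networks under the same constraint. \citet{wusu2023} obtain bounds from the stronger stability condition of stochastic GD, for bias-free networks on spherical inputs.

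\paragraph{Norm and sharpness.} For generalization from norm alone, see \citet{neyshabur2015}, \citet{bach2017} and \citet{parhi2023}. \citet{bubeck2020} show that total weight $\widetilde\Theta(\sqrt n)$ is necessary and sufficient to memorize well-dispersed data. This corresponds to the end $S=\sqrt n$ of our tradeoff, which is similar in form to the law of robustness \citep{bubeck2021}. \citet{matveev2025} observe empirically that a large step size lowers sharpness at the price of a larger norm, and they analyze this conflict in diagonal linear networks. Theorem~\ref{thm:law} gives the exchange rate for ReLU networks that fit noise. \citet{saether2026} study how weight decay changes the dynamics at the edge of stability.

\paragraph{Proof techniques.} With fixed activation patterns, training with weight decay is a group lasso \citep{pilanci2020}. We prescribe a solution together with its dual certificate, in the spirit of \citet{wainwright2009}. The spectrum of the majority function is classical \citep{odonnell2014}, and \citet{ardeshir2023} represent parities by signed averages of ridge functions.

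\section{Preliminaries, Notation, and Problem Setup}\label{sec:setup}

\paragraph{Networks and loss.} Inputs lie in the unit ball $\Bb^d$, and $\tx=(x,1)$. With $\phi(t)=\max\{t,0\}$, a network of arbitrary width $K$ is
\[
f_\theta(x)=\sum_{k=1}^Kv_k\,\phi(\omega_k^\T\tx)+\beta,\qquad \omega_k\in\Rb^{d+1}.
\]
Given data $(x_i,y_i)_{i\le n}$ with $n\ge2$, let $P_n$, $\ip\cdot\cdot$ and $\|\cdot\|_n$ be the empirical measure, inner product and norm. Let $\|\theta\|$ be the Euclidean norm of all parameters, and put
\[
\loss(\theta)=\tfrac12\|f_\theta-y\|_n^2,\qquad \loss_\lambda(\theta)=\loss(\theta)+\tfrac\lambda2\|\theta\|^2 .
\]
We call $\theta$ \emph{regular} if no $\omega_k^\T\tx_i$ vanishes. The loss is smooth near such a point.

\paragraph{Stable minima and flat solutions.} A \emph{stable minimum} is a regular local minimizer of $\loss_\lambda$ with $\lmax(\nabla^2\loss_\lambda)\le2/\eta$. Like \citet{liang2025}, we also use a class of \emph{flat solutions} that does not require stationarity:
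\[
\Theta(\eta,\lambda)=\{\theta\text{ regular}:\ \lmax(\nabla^2\loss_\lambda(\theta))\le2/\eta,\ \ \loss_\lambda(\theta)\le1\}.
\]
For labels in $[-1,1]$ this class contains every stable minimum. Indeed, stationarity in the output layer gives $\lambda(\sum_kv_k^2+\beta^2)=\ip{y-f_\theta}{f_\theta}$. Stationarity under rescaling a neuron gives $\lambda v_k^2=\lambda\|\omega_k\|^2$. Hence
\begin{equation}\label{eq:stationary}
\loss_\lambda(\theta)\le\tfrac12\|f_\theta-y\|_n^2+\ip{y-f_\theta}{f_\theta}=\tfrac12\|y\|_n^2-\tfrac12\|f_\theta\|_n^2\le\tfrac12 .
\end{equation}

\paragraph{Generalization gap.} For an i.i.d.\ sample from a distribution $P$ on $\Bb^d\times[-1,1]$, let $\bar f_\theta$ be $f_\theta$ clipped to $[-1,1]$, and set
\[
\Gap(\theta)=\big|\Eb_P(\bar f_\theta(x)-y)^2-\|\bar f_\theta-y\|_n^2\big|.
\]
Clipping replaces the sup-norm hypothesis of earlier work. It is inactive in our lower bounds on the gap.

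\paragraph{Notation.} Throughout, $0\le\lambda\le\eta\le1/2$ and $\eta>0$. We write
\[
\lambda_\star=(\eta n^2)^{-1/3},\qquad \bar\lambda=\max\{\lambda,\lambda_\star\},\qquad
\Xi=(\eta\bar\lambda^3n^2)^{-1/4}=\min\{1,(\eta\lambda^3n^2)^{-1/4}\}.
\]
For a failure probability $\delta$, let $\Delta=d\log n+\log(2/\delta)$ and $\tau=\sqrt{\Delta/n}$. The symbol $\lesssim$ hides absolute constants. The symbols $\lessapprox$, $\approx$ and $\widetilde O$ also hide absolute powers of $\log n$.

\section{Main Results}

We begin with the tradeoff that produces all the exponents.

\begin{theorem}\label{thm:law}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Fix $x_1,\dots,x_n\in\Bb^d$ and let the labels be independent uniform signs. With probability at least $1-\delta$, every regular $\theta$ with $\loss(\theta)\le1/4$ satisfies
\[
\lmax(\nabla^2\loss(\theta))\cdot\|\theta\|^6\gtrsim n^2/\Delta^2 .
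\]
\item Let the inputs be the $n=2^d$ points of $\{\pm d^{-1/2}\}^d$, with $d$ sufficiently large. For all labels in $[-1,1]$ and all $S\in[2,\sqrt n]$, some regular $\theta$ satisfies
\[
\loss(\theta)=0,\qquad \lmax(\nabla^2\loss(\theta))\le S,\qquad \|\theta\|^6\lessapprox n^2/S .
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:law} gives the proof. On the cube, memorization at sharpness $\sqrt n$ costs $\|\theta\|^2\approx n^{1/2}$, and at constant sharpness it costs $n^{2/3}$. A penalty of order one pays for the latter up to $\lambda\approx n^{-2/3}$.

\subsection{The Amount of Weight Decay That Removes the Curse}

\begin{theorem}\label{thm:upper}
For every distribution $P$ on $\Bb^d\times[-1,1]$, with probability at least $1-\delta$,
\[
\sup_{\theta\in\Theta(\eta,\lambda)}\Gap(\theta)\lesssim\sqrt\Delta\;\Xi .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It uses nothing about stationarity, so one might hope that actual minima do better. Our main construction shows that they need not.

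\begin{theorem}\label{thm:minima}
There is an absolute constant $C$ with the following property. Let $n\ge C$, $d\ge\log_2n$ and $\lambda\le(\log n)^{-C}$. For some distribution $P$ on $\Bb^d\times[-1,1]$, with probability at least $1-1/n$, the loss $\loss_\lambda$ has a stable minimum $\theta$ of width at most $n$ with
\[
\Gap(\theta)\ge(\log n)^{-C}\,\Xi .
\]
Moreover, $|f_\theta|\le1$ on the support of the inputs, and each neuron fires on at most a fraction $\sqrt{\bar\lambda/\eta}$ of the sample. If $\lambda>0$, the spectrum of $\nabla^2\loss_\lambda(\theta)$ lies in $(0,2/\eta)$, so GD converges to $\theta$ from a neighborhood.
\end{theorem}

The proof is in Appendix~\ref{app:minima}. For $\log_2n\le d\lessapprox1$, the two theorems identify the worst-case gap of stable minima as $\Xi$, up to logarithms.

Consider $\lambda=n^{-\gamma}$ with $1/2<\gamma<2/3$. With the small step size $\eta=\lambda$, there are stable minima with gap $1/\mathrm{polylog}(n)$. The same is true with a constant step size and no weight decay. With both, every stable minimum has gap $\widetilde O(\sqrt d\,n^{-(2-3\gamma)/4})$.

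The distribution in Theorem~\ref{thm:minima} is designed for the purpose. For flat solutions, the uniform distribution on the ball is already almost as bad.

\begin{theorem}\label{thm:ball}
Fix $d\ge2$. Let $x$ be uniform on $\Bb^d$ and $y$ an independent uniform sign, and let $\eta,\lambda$ depend on $n$. With probability tending to one, some $\theta\in\Theta(\eta,\lambda)$ has $\|f_\theta\|_{L^\infty(\Bb^d)}\le1$ and
\[
\Gap(\theta)\ge n^{-4/d}\,\Xi .
\]
\end{theorem}

The proof is in Appendix~\ref{app:ball}. For fixed $\eta$ and $\lambda=n^{-\gamma}$ with $\gamma>0$, Theorems~\ref{thm:upper} and~\ref{thm:ball} give, on this distribution,
\[
n^{-\frac{(2-3\gamma)_+}{4}-\frac4d}\ \le\ \sup_{\theta\in\Theta(\eta,\lambda)}\Gap(\theta)\ \le\ n^{-\frac{(2-3\gamma)_+}{4}+o(1)} .
\]
The rate exponent stays bounded away from zero as $d$ grows if and only if $\gamma<2/3$.

\subsection{Function Estimation With Small Weight Decay}

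Suppose now that $y_i=f_{\theta_0}(x_i)+\varepsilon_i$. We call $\theta$ \emph{optimized} if $\loss_\lambda(\theta)\le\loss_\lambda(\theta_0)$. Restricting to such solutions does not move the threshold.

\begin{theorem}\label{thm:mse}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Fix $x_1,\dots,x_n\in\Bb^d$, let $\lambda>0$, and let the $\varepsilon_i$ be independent, centered and $1$-sub-Gaussian. With probability at least $1-\delta$, every optimized $\theta\in\Theta(\eta,\lambda)$ satisfies
\[
\|f_\theta-f_{\theta_0}\|_n^2\lesssim(\lambda+\tau)(1+\|\theta_0\|^2)+\frac{\Delta^2}{\eta\lambda^3n^2}.
\]
\item In the setting of Theorem~\ref{thm:ball}, where $\theta_0=0$, suppose that $\bar\lambda\le n^{-1/2-3/d}$. With probability tending to one, some optimized $\theta\in\Theta(\eta,\lambda)$ has
\[
\|f_\theta-f_{\theta_0}\|_n^2\ge n^{-16/d}\min\Big\{1,\frac1{\eta\lambda^3n^2}\Big\}.
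\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mse}. Part (i) needs neither clipping nor a sup-norm bound.

\section{Discussion and Conclusion}

Sharpness charges a neuron according to how often it fires, and weight decay charges all neurons alike. The neurons that best evade both charges fire on a fraction $\sqrt{\lambda/\eta}$ of the data. They can memorize until $\lambda$ reaches $(\eta n^2)^{-1/3}$. In the worst case, the two hyperparameters matter only through the product $\eta\lambda^3$.

The results have limits. The minima of Theorem~\ref{thm:minima} attract GD locally, but we do not show that a random initialization reaches them. The examples on the uniform ball are flat solutions and are not shown to be stationary. We also do not determine the $O(1/d)$ correction to the exponent in fixed dimension, or the best power of $d$ in Theorem~\ref{thm:upper}.

\appendix

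\section{Overview of the Proofs}

\paragraph{Upper bounds.} A unit-norm neuron with mean activation $s$ has correlation $O(\tau\sqrt s)$ with noise. Giving it weight $a$ costs at least $a$ in squared norm and $as^2$ in sharpness. The identity $a\sqrt s=(as^2)^{1/4}a^{3/4}$ and H\"older's inequality then bound the correlation of the whole network.

\paragraph{Lower bounds.} Cut the sample into $1/p$ groups of $np$ points, each with its own neurons. Fitting one group costs path norm about $\sqrt{np}$. Norms add across groups, so $\|\theta\|^2\approx\sqrt{n/p}$. Sharpness is a maximum across groups and is about $p\sqrt{np}$. Eliminating $p$ gives $\text{sharpness}\times\|\theta\|^6\approx n^2$. We carry this out with majority gates on the cube and with ridge waves on caps of the ball.

\section{Proof of Theorem~\ref{thm:law}: The Sharpness--Norm Law}\label{app:law}

\subsection{Sharpness and Correlation With Noise}

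Call $\psi(x)=\phi(\omega^\T\tx)$ with $\|\omega\|=1$ an \emph{atom}. Atoms take values in $[0,\sqrt2]$, and the constant $1$ is an atom. For each neuron with $\omega_k\ne0$, let $\psi_k$ be its atom and $a_k=|v_k|\|\omega_k\|$. Define
\[
G(\theta)=\lmax\big(P_n[\nabla_\theta f_\theta\nabla_\theta f_\theta^\T]\big),\qquad
\mathcal N(\theta)=|\beta|+\sum_ka_k\sqrt{P_n\psi_k}.
\]
Part (a) below and the first step of part (b) are a version of \citet[Theorem~3.2]{liang2025}.

\begin{lemma}\label{lem:sharp}
Let $\theta$ be regular.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $|\lmax(\nabla^2\loss(\theta))-G(\theta)|\le2\sqrt{\loss(\theta)}$.
\item $G(\theta)\ge1$ and $\mathcal N(\theta)\le\|\theta\|+G(\theta)^{1/4}\|\theta\|^{3/2}$.
\item Suppose $|v_k|=\|\omega_k\|$ for all $k$. Suppose the neurons are divided into groups, and group $j$ fires only on samples in $I_j$, where the sets $I_j$ are disjoint. If $A_j$ is the sum of $a_k$ over group $j$, then $G(\theta)\le1+4\max_jA_j|I_j|/n$.
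\end{enumerate}
\end{lemma}

\begin{proof}
(a) The two matrices differ by $P_n[(f_\theta-y)\nabla^2_\theta f_\theta]$. The matrix $\nabla_\theta^2f_\theta(x)$ is block diagonal, and its nonzero blocks are $\left(\begin{smallmatrix}0&\tx\\ \tx^\T&0\end{smallmatrix}\right)$, of norm at most $\sqrt2$. Also $P_n|f_\theta-y|\le\sqrt{2\loss}$.

(b) Let $p_k=P_n(\psi_k>0)\ge P_n\psi_k/\sqrt2$. Jensen's inequality gives $G\ge\|P_n\nabla_\theta f_\theta\|^2$. Keeping the coordinates of $\beta$, the hidden biases and the $v_k$,
\[
G\ge1+\sum_k\big(v_k^2p_k^2+\|\omega_k\|^2(P_n\psi_k)^2\big)\ge1+\sum_ka_k(P_n\psi_k)^2 .
\]
By H\"older's inequality, $\sum_ka_k\sqrt{P_n\psi_k}\le G^{1/4}(\sum_ka_k)^{3/4}$. Finally $\sum_ka_k\le\|\theta\|^2$ and $|\beta|\le\|\theta\|$.

(c) $G$ is also the top eigenvalue of the $n\times n$ matrix $[\nabla_\theta f_\theta(x_i)^\T\nabla_\theta f_\theta(x_{i'})/n]$. The parameter $\beta$ contributes a matrix of norm $1$. The rest is positive semidefinite and block diagonal. Its block $I_j$ has diagonal entries at most $4A_j/n$, and we bound its norm by its trace.
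\end{proof}

Since $\lambda\le\eta\le1/2$, we have $1+\sqrt2+\lambda<3/(2\eta)$. So part (a) gives, for regular $\theta$,
\begin{equation}\label{eq:test}
\begin{aligned}
&\theta\in\Theta(\eta,\lambda)\ \Longrightarrow\ G(\theta)\le3/\eta,\\
&\loss(\theta)\le\tfrac12\ \text{ and }\ G(\theta)\le1+\tfrac1{2\eta}\ \Longrightarrow\ \lmax(\nabla^2\loss_\lambda(\theta))<2/\eta .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:noise}
Fix the inputs, and let $\varepsilon_i$ be independent, centered and $1$-sub-Gaussian. There is a random variable $Z$ such that $|\ip\varepsilon\psi|\le Z\sqrt{P_n\psi}$ for all atoms, $\Eb Z\lesssim\tau$, and $Z\lesssim\tau$ with probability at least $1-\delta$. In particular, $|\ip\varepsilon{f_\theta}|\le Z\mathcal N(\theta)$ for all $\theta$.
\end{lemma}

\begin{proof}
Let $Z_0$ be the maximum of $|\ip\varepsilon{\mathbf1_H}|/\sqrt{P_nH}$ over halfspaces $H$ with $P_nH>0$. By Sauer's lemma, it is a maximum of at most $(n+1)^{d+1}$ absolute values of $n^{-1/2}$-sub-Gaussian variables. Hence $Z_0\lesssim\tau$ in expectation and with probability $1-\delta$. Since $\psi=\int_0^{\sqrt2}\mathbf1\{\psi>t\}\,dt$, the Cauchy--Schwarz inequality gives
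\[
|\ip\varepsilon\psi|\le Z_0\int_0^{\sqrt2}\sqrt{P_n(\psi>t)}\,dt\le2^{1/4}Z_0\sqrt{P_n\psi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(i)]
If $\loss(\theta)\le1/4$, then $\ip y{f_\theta}\ge1/4$. As $|f_\theta|\le\|\theta\|+\|\theta\|^2$, this forces $\|\theta\|\ge1/5$. The two lemmas now give $1\lesssim\tau G^{1/4}\|\theta\|^{3/2}$. Since $\lmax(\nabla^2\loss)\ge\partial_\beta^2\loss=1$, Lemma~\ref{lem:sharp}(a) gives $G\le2\lmax(\nabla^2\loss)$. Take fourth powers.
\end{proof}

\subsection{Addressed Majority Gates}\label{app:gates}

Here and in Appendix~\ref{app:minima}, $\epsilon=(\log n)^{-C_0}$ for a large absolute constant $C_0$, and $n$ is large. Within the proofs, the powers of $\log n$ hidden in $\lessapprox$ do not depend on $C_0$. Any positive power of $\epsilon$ therefore absorbs them when $C_0$ is large enough.

Let $q\ge1$, let $m\ge2$ be even, and suppose $D=q+m\le\log_2n$. Put
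\[
\mathcal Z=\{\pm1\}^D,\qquad N=2^D,\qquad M=2^m,\qquad p=2^{-q}=M/N .
\]
The first $q$ coordinates of $z\in\mathcal Z$ are its \emph{address}, and the others are its \emph{payload}. With $\odot$ the coordinatewise product, define an affine function and a symmetric $N\times N$ matrix by
\[
\ell(z)=(m+1)\sum_{j\le q}(z_j-1)+\sum_{j>q}z_j+1,\qquad \Gamma_{zs}=\mathbf1\{\ell(s\odot z)>0\}.
\]
On $\mathcal Z$ we have $|\ell|\ge1$. Moreover, $\Gamma_{zs}=1$ exactly when $s$ and $z$ have the same address and their payloads have nonnegative inner product. So $\Gamma$ is block diagonal, with one block per address.

\begin{lemma}\label{lem:gates}
Each character $\chi_T(z)=\prod_{j\in T}z_j$ is an eigenvector of $\Gamma$. If $T$ contains $t$ payload coordinates, the eigenvalue has modulus $\approx M\binom mt^{-1/2}$. In particular, $\|\Gamma^{-1}\|\lessapprox M^{-1/2}$.
\end{lemma}

\begin{proof}
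Each block is convolution with $\mu(z)=\frac12+\frac12\mathrm{Maj}_{m+1}(z,1)$ on $\{\pm1\}^m$. The eigenvalue is thus $M$ times a Fourier coefficient of $\mu$ of degree $t$. Put $r=m/2$ and $j=\lfloor t/2\rfloor$. By \citet[Theorem~5.19]{odonnell2014}, this coefficient is
\[
\tfrac12\mathbf1\{t=0\}+\tfrac12(-1)^j\,\frac{\binom rj}{\binom{2r}{2j}}\cdot\frac{\binom{2r}r}{4^r}.
\]
The last fraction lies in $[1/(m+1),1]$. Vandermonde's identity and log-concavity give $\binom rj^2\le\binom{2r}{2j}\le(r+1)\binom rj^2$. Finally, $\binom m{2j}$ and $\binom mt$ differ by a factor at most $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}(ii)]
Take $D=d$, and choose $q$ so that $m$ is even and $p$ lies between $\frac14\epsilon(S^2/n)^{1/3}$ and $\epsilon(S^2/n)^{1/3}$. Let $c=\Gamma^{-1}y$. On each address, $c$ has $\ell^2$ norm $\lessapprox1$ and hence $\ell^1$ norm $\lessapprox\sqrt M=\sqrt{np}$. Since
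\[
\Gamma_{zs}=\phi\big(\ell(s\odot z)+\tfrac12\big)-\phi\big(\ell(s\odot z)-\tfrac12\big),\qquad z=\sqrt d\,x,
\]
the labels $y=\Gamma c$ are interpolated by a network whose neurons each fire on one address. The hidden weights in this formula have norm $\lessapprox1$, so each address has $A_j\lessapprox\sqrt{np}$. Drop zero terms and rescale so that $|v_k|=\|\omega_k\|$. The network is regular, and $\|\theta\|^2=2\sum_jA_j\lessapprox\sqrt{n/p}$, which gives the norm bound. By Lemma~\ref{lem:sharp}(a,c), the sharpness is at most $1+\widetilde O(p^{3/2}\sqrt n)\le1+\widetilde O(\epsilon^{3/2})S\le S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}: Upper Bound on the Gap}\label{app:upper}

The gap is at most $4$. We may therefore assume that $\lambda>0$ and that $B=\eta^{-1/4}\lambda^{-3/4}$ satisfies $\tau B\le1$. We must show that the gap is $\lesssim\tau B$.

Give each atom the deterministic weight $w(\psi)=\sqrt{P\psi}+\tau$. By Lemma~\ref{lem:facts}(a), with probability $1-\delta/2$ every halfspace satisfies $PH\lesssim P_nH+\tau^2$ and $P_nH\lesssim PH+\tau^2$. Integrating over level sets gives
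\begin{equation}\label{eq:weights}
\sqrt{P_n\psi}\lesssim w(\psi)\lesssim\sqrt{P_n\psi}+\tau\qquad\text{for all atoms }\psi .
\end{equation}
Let $\theta\in\Theta(\eta,\lambda)$. Then $\|\theta\|^2\le2/\lambda$, so $\mathcal N(\theta)\lesssim B$ by \eqref{eq:test} and Lemma~\ref{lem:sharp}(b). Also $\tau(|\beta|+\sum_ka_k)\lesssim\tau/\lambda\le\tau B^2\le B$. By the right half of \eqref{eq:weights}, $f_\theta$ belongs to the deterministic class
\[
\mathcal F=\Big\{\sum_kc_k\psi_k:\ \sum_k|c_k|\,w(\psi_k)\le CB\Big\}
\]
for an absolute constant $C$. By the left half and Lemma~\ref{lem:noise}, the empirical Rademacher complexity of $\mathcal F$ is $\lesssim\tau B$. The clipped squared loss is $4$-Lipschitz with values in $[0,4]$, so Lemma~\ref{lem:facts}(b) completes the proof.\qed

\section{Proof of Theorem~\ref{thm:minima}: Stable Minima That Attain the Bound}\label{app:minima}

\subsection{Choice of Parameters}\label{app:params}

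If $\eta<n^{-1/2}$, replace $\eta$ by $n^{-1/2}$. This strengthens the stability requirement and leaves $\Xi=1$. (The claim about firing rates is trivial in this case.) So assume $\eta\ge n^{-1/2}$, which gives $\bar\lambda\le\eta$.

Choose a power of two $p$, a number $V$, a power of four $M$ and a number $a$ with
\[
\tfrac14\sqrt{\bar\lambda/\eta}<p\le\tfrac12\sqrt{\bar\lambda/\eta},\qquad V=\frac{\epsilon^3p}{\bar\lambda},\qquad
\tfrac14\epsilon^2V\sqrt{np}<M\le\epsilon^2V\sqrt{np},\qquad a=\frac1{\epsilon\sqrt{np}} .
\]
Put $N=M/p$. Then $\frac12\epsilon^3\Xi\le V/\sqrt{np}\le\epsilon^3\Xi$ and $V\ge\epsilon^3/(4\sqrt{\eta\bar\lambda})$. The constant $C$ of the theorem is chosen after $C_0$, so the hypothesis on $\lambda$ ensures $V\ge1$. Consequently
\begin{equation}\label{eq:params}
1\le V\le\tfrac12\sqrt M,\qquad \tfrac18\epsilon^5\Xi\le\frac Nn\le\epsilon^5,\qquad aM\le\epsilon V,\qquad \lambda V\le\epsilon^3p,\qquad pV\le\frac{\epsilon^3}\eta .
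\end{equation}
These values determine $q$, $m$ and $D\le\log_2n$ as in Appendix~\ref{app:gates}. We work in $\Rb^D$ and set the other input coordinates to zero. Their weights enter only the penalty, and we set them to zero too.

\subsection{The Distribution}

With probability $1/2$, let $(x,y)=(0,0)$. Otherwise draw $z,z'$ independently and uniformly from $\mathcal Z$ and set
\[
x=\frac{z+z'/(2D^2)}{2\sqrt D}.
\]
We say that $x$ lies in \emph{site} $z$. Let $\Sigma_z=\Eb[\tx\tx^\T\mid z]$. The conditional covariance of $x$ is $I/(16D^5)$, so the eigenvalues of $\Sigma_z$ are $\gtrapprox1$. They are at most $2$.

By \eqref{eq:params} there is a nonempty set $T$ of payload coordinates with $\binom m{|T|}^{1/2}\approx V$. Write $\chi=\chi_T$. Define unit vectors $e_s\in\Rb^{D+1}$, for $s\in\mathcal Z$, by
\[
e_s^\T\tx=\chi(s)\,\ell(2\sqrt D\,s\odot x)/c_\ell ,
\]
where the normalizer $c_\ell\le3D^3$ does not depend on $s$. The linear part of $\ell$ has $\ell^1$ norm at most $D^2$, so the term in $z'$ changes $\ell$ by at most $1/2$. Also $\ell(0)\le-2$. Hence, on the support of the inputs,
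\begin{equation}\label{eq:margin}
|e_s^\T\tx|\ge\frac1{6D^3},\qquad \chi(s)e_s^\T\tx>0\iff x\text{ lies in a site }z\text{ with }\Gamma_{zs}=1 .
\end{equation}

Let $\Gamma$ act coordinatewise on families of vectors such as $e=(e_s)$. For $x$ in site $z$, define
\[
f^*(x)=a\,\tx^\T(\Gamma e)_z,\qquad r=2N\lambda\,\Gamma^{-1}e,\qquad \rho(x)=\tx^\T\Sigma_z^{-1}r_z,\qquad y=f^*(x)+\rho(x)+\tfrac12\sigma ,
\]
where $\sigma$ is an independent uniform sign. Put $f^*(0)=0$. The term $\rho$ is the residual that will balance the weight decay. It satisfies $\Eb[\rho(x)\tx\mid z]=r_z$.

As a function of $s$, each coordinate of $e_s$ is a multiple of $\chi_T$ or of some $\chi_{T\triangle\{j\}}$. By Lemma~\ref{lem:gates}, the corresponding eigenvalues have modulus $\approx M/V$. Thus $|f^*|\lessapprox aM/V\le\epsilon$ and $|\rho|\lessapprox\lambda V/p\le\epsilon^3$. In particular, $|y|\le1$.

\subsection{Reduction to a Convex Problem}

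For $U=(U_s)_{s\in\mathcal Z}$ and $\beta\in\Rb$, let $f_{U,\beta}(x)=\tx^\T(\Gamma U)_z+\beta$ on site $z$, and let $f_{U,\beta}(0)=\beta$. Consider the convex function
\[
\mathcal J(U,\beta)=\frac1{2n}\sum_i(f_{U,\beta}(x_i)-y_i)^2+\lambda\sum_s\|U_s\|+\frac\lambda2\beta^2 .
\]

\begin{lemma}\label{lem:convex}
Let $(U,\beta)$ be a critical point of $\mathcal J$ with $\|U_s-ae_s\|\le a/(10D^3)$ for every $s$. Let $\theta$ have output bias $\beta$ and neurons
\[
v_s=\chi(s)\|U_s\|^{1/2},\qquad\omega_s=\chi(s)U_s/\|U_s\|^{1/2}.
\]
Then $\theta$ is a regular local minimizer of $\loss_\lambda$, and $f_\theta=f_{U,\beta}$ on the support. If $\lambda>0$ and $\nabla^2\mathcal J(U,\beta)\succ0$, then $\nabla^2\loss_\lambda(\theta)\succ0$.
\end{lemma}

\begin{proof}
Since $\sqrt2/10<1/6$, \eqref{eq:margin} shows that $\omega_s^\T\tx$ has the same nonzero sign as $\chi(s)e_s^\T\tx$ on the support. This persists for $\theta'$ near $\theta$. For such $\theta'$,
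\[
\loss_\lambda(\theta')=\mathcal J\big((v_s'\omega_s')_s,\beta'\big)+\frac\lambda2\sum_s\big(|v_s'|-\|\omega_s'\|\big)^2 ,
\]
and both terms are minimized at $\theta$. The last claim holds because the map $(v,\omega)\mapsto(v\omega,|v|-\|\omega\|)$ has injective differential when $v\neq0$ and $\omega\ne0$.
\end{proof}

\subsection{Normal Form}

For now, let the sample size be Poisson with mean $n$, keeping the factor $1/(2n)$ in $\mathcal J$. The sites then receive independent samples, of mean size $\nu=n/(2N)\ge\epsilon^{-5}/2$. Let $n_0$ count the samples at the origin, and put
\[
\hat\Sigma_z=\frac1\nu\sum_{x_i\in\text{site }z}\tx_i\tx_i^\T,\qquad
\xi_z=\frac1{\sqrt\nu}\Big(\sum_{x_i\in\text{site }z}(y_i-f^*(x_i))\tx_i-\nu r_z\Big).
\]
These have means $\Sigma_z$ and $0$. Apply Bernstein's inequality for compound Poisson sums to each entry. With probability at least $1-n^{-4}$,
\begin{equation}\label{eq:good}
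n_0\ge n/4,\qquad\text{and for every }z:\quad\|\xi_z\|\le(\log n)^2,\quad\|\hat\Sigma_z-\Sigma_z\|\le\epsilon .
\end{equation}
On this event $\hat\Sigma_z\succeq\Sigma_z/2$. The last diagonal entry of $\hat\Sigma_z$ shows that each site has at most $2\nu$ samples.

Write $U=a(e+\delta)$, where $\delta=(\delta_s)$ now denotes a perturbation, and let $t=\epsilon\sqrt n\,\beta$. With $\iota=(0,\dots,0,1)$, put
\begin{equation}\label{eq:h}
h_z=(2M)^{-1/2}(\Gamma\delta)_z+(2N)^{-1/2}\,t\,\iota .
\end{equation}
Then $f_{U,\beta}-f^*=\tx^\T h_z/(\epsilon\sqrt\nu)$ on site $z$. When we expand the squares in $\mathcal J$, the terms containing $r$ sum to
\[
-\frac1{2N}\sum_zr_z^\T\big(a(\Gamma\delta)_z+\beta\iota\big)=-\lambda a\sum_se_s^\T\delta_s .
\]
Here we used $\Gamma r=2N\lambda e$ and the fact that $\iota^\T r_z$ is a multiple of the nontrivial character $\chi(z)$. With $\kappa=n\epsilon^2\lambda a\ge0$, we obtain, up to an additive constant,
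\begin{equation}\label{eq:normal}
n\epsilon^2\mathcal J=\sum_z\Big(\tfrac12h_z^\T\hat\Sigma_zh_z-\epsilon\,\xi_z^\T h_z\Big)+\tfrac12\Big(\frac{n_0}n+\lambda\Big)t^2+\kappa\sum_s\big(\|e_s+\delta_s\|-1-e_s^\T\delta_s\big).
\end{equation}

The parameter $\kappa$ may be polynomially large, so we rescale the directions orthogonal to $e_s$. Write
\[
\delta_s=\alpha_se_s+\zeta_s^\perp/\sqrt{1+\kappa},\qquad\zeta_s=\alpha_se_s+\zeta_s^\perp,\qquad\zeta_s^\perp\perp e_s .
\]
For $\|\zeta_s\|\le1/2$, the $s$-th penalty term in \eqref{eq:normal} equals
\[
\frac\kappa{1+\kappa}\cdot\frac{\|\zeta_s^\perp\|^2}{1+\alpha_s+\sqrt{(1+\alpha_s)^2+\|\zeta_s^\perp\|^2/(1+\kappa)}}
=:\frac{\kappa\|\zeta_s^\perp\|^2}{2(1+\kappa)}+R_s(\zeta_s).
\]
The left side is a smooth function of $(\alpha_s,\|\zeta_s^\perp\|^2,1/(1+\kappa))$ on a fixed compact set. So the third derivative of $R_s$ is bounded by an absolute constant. Its derivatives of order at most two vanish at $0$.

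The vectors $u=(h,\zeta,t)$ that satisfy \eqref{eq:h} form a linear space $E$, which parametrizes $(U,\beta)$. On $E$, while every $\|\zeta_s\|\le1/2$, the function \eqref{eq:normal} equals $\frac12Q(u)+R(u)$, where
\begin{align*}
Q(u)&=\sum_zh_z^\T\Sigma_zh_z+\frac\kappa{1+\kappa}\|\zeta^\perp\|^2+\Big(\frac{n_0}n+\lambda\Big)t^2,\\
R(u)&=\sum_z\Big(\tfrac12h_z^\T(\hat\Sigma_z-\Sigma_z)h_z-\epsilon\,\xi_z^\T h_z\Big)+\sum_sR_s(\zeta_s).
\end{align*}
By \eqref{eq:h} and Lemma~\ref{lem:gates}, $\|\delta\|\lessapprox\|h\|+|t|$. Also $\|\zeta\|^2=\|\delta\|^2+\frac\kappa{1+\kappa}\|\zeta^\perp\|^2$. Hence $Q(u)\gtrapprox\|u\|^2$ on $E$ when $n_0\ge n/4$. Define a linear map $B$ by
\begin{equation}\label{eq:B}
Bg=\operatorname*{arg\,max}_{u\in E}\{2g^\T u-Q(u)\},\qquad\text{so that}\qquad g^\T Bg=\max_{u\in E}\{2g^\T u-Q(u)\}.
\end{equation}
Then $\|B\|\lessapprox1$. Any solution of $u=-B\nabla R(u)$ with $\max_s\|\zeta_s\|<1/2$ is a critical point of $\mathcal J$.

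\subsection{Every Neuron Keeps Its Activation Pattern}

Condition on $n_0$ and on \eqref{eq:good}. Then $B$ is deterministic, and the pairs $(\hat\Sigma_z,\xi_z)$ are independent with finitely many values.

Fix a smooth $\vartheta:\Rb\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Let $\pi(w)=w\,\vartheta(\|w\|^2/\epsilon)$. Then $\|\pi\|\le2\sqrt\epsilon$, $\|\mathrm D\pi\|\lesssim1$ and $\|\mathrm D^2\pi\|\lesssim\epsilon^{-1/2}$. Define a map $F$ block by block:
\[
h_z\mapsto\epsilon\xi_z-(\hat\Sigma_z-\Sigma_z)\pi(h_z),\qquad\zeta_s\mapsto-\nabla R_s(\pi(\zeta_s)),\qquad t\mapsto0 .
\]
Thus $F=-\nabla R$ when every $h_z$ and $\zeta_s$ has norm at most $\sqrt\epsilon$. Each block $F_j$ satisfies, everywhere,
\[
\|F_j\|\lessapprox\epsilon,\qquad\|\mathrm DF_j\|\lesssim\sqrt\epsilon,\qquad\|\mathrm D^2F_j\|\lesssim1 .
\]
For $C_0$ large, Lemma~\ref{lem:fixed} applies. The equation $u=BF(u)$ has a unique solution, and $\|u\|\lessapprox\epsilon\sqrt N$. With probability at least $1-n^{-4}$, every coordinate of $u$ is within $\widetilde O(\epsilon)$ of its mean.

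Symmetry controls the means. For $g\in\mathcal Z$ let $O_g=\operatorname{diag}(g,1)$, and let $g$ act on families of vectors by $(g\cdot W)_{g\odot s}=\chi(g)O_gW_s$. This action commutes with $\Gamma$ and fixes $e$ and $r$. Also $\Sigma_{g\odot z}=O_g\Sigma_zO_g$. It follows that the map $(x,y)\mapsto(g\odot x,\chi(g)y)$ preserves $P$. It also preserves $n_0$ and the event \eqref{eq:good}.

The isometry $(h,\zeta,t)\mapsto(g\cdot h,g\cdot\zeta,\chi(g)t)$ preserves $E$ and $Q$, and it conjugates $F$ to the map $F$ of the transformed sample. By uniqueness of the fixed point, it preserves the law of $u$. Therefore $\|\Eb h_z\|$ does not depend on $z$, and $\|\Eb\zeta_s\|$ does not depend on $s$. Each is at most $\|\Eb u\|/\sqrt N\lessapprox\epsilon$. So, with conditional probability at least $1-n^{-4}$,
\begin{equation}\label{eq:small}
\max_z\|h_z\|+\max_s\|\zeta_s\|\lessapprox\epsilon,\qquad|t|\lessapprox\epsilon\sqrt N .
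\end{equation}
On this event the cutoff $\pi$ is inactive, so $u$ is a critical point of $\mathcal J$. Since $\|\delta_s\|\le\|\zeta_s\|\le1/(10D^3)$, it satisfies the hypothesis of Lemma~\ref{lem:convex}.

\subsection{Stability and the Generalization Gap}

We need one more event. The elements of $E$ with $\zeta^\perp=0$ and $t=0$ have $h$-components that fill a deterministic subspace. This subspace has dimension $N$, because $\Gamma$ is invertible. Let $\Pi$ be the orthogonal projection onto it.

Given the inputs, $\xi=\xi^0+W\sigma$, where $\sigma$ is the vector of label signs and $WW^\T=\frac14\operatorname{diag}(\hat\Sigma_z)$. When the $\hat\Sigma_z$ satisfy \eqref{eq:good}, the function $\|\Pi\xi\|$ is convex and $1$-Lipschitz in $\sigma$. Its second moment is at least $\operatorname{tr}(\Pi WW^\T)\gtrapprox N$. Since $N\ge\epsilon^5\sqrt n/8$, Lemma~\ref{lem:facts}(d) gives
\begin{equation}\label{eq:proj}
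\|\Pi\xi\|^2\gtrapprox N
\end{equation}
except with probability $n^{-4}$.

A Poisson variable of mean $n$ equals $n$ with probability at least $1/(3\sqrt n)$. Hence, for a sample of size exactly $n$, the events \eqref{eq:good}, \eqref{eq:small} and \eqref{eq:proj} hold together with probability at least $1-n^{-3}$. Let $\theta$ be the local minimizer given by Lemma~\ref{lem:convex}. Its width is $N\le n$.

\paragraph{Stability.} Each neuron fires on one address. An address contains at most $2\nu M=pn$ samples and has path norm at most $2aM$. This proves the claim on firing rates. By Lemma~\ref{lem:sharp}(c) and \eqref{eq:params},
\[
G(\theta)\le1+8paM\le1+8\epsilon^4/\eta .
\]
By \eqref{eq:stationary} and \eqref{eq:test}, $\lmax(\nabla^2\loss_\lambda(\theta))<2/\eta$. We have $\nabla^2\mathcal J\succ0$, because $\hat\Sigma_z\succ0$, $n_0>0$ and $\Gamma$ is invertible. So $\nabla^2\loss_\lambda(\theta)\succ0$ when $\lambda>0$.

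\paragraph{Boundedness.} By \eqref{eq:small}, $|f_\theta-f^*|\lessapprox\nu^{-1/2}\lesssim\epsilon^{5/2}$ on the sites, and $|f_\theta(0)|=|\beta|\lessapprox\sqrt{N/n}\le\epsilon^{5/2}$. Thus $|f_\theta|\le1$ on the support.

\paragraph{The gap.} Let $\mathcal E(f)=(P-P_n)(f-y)^2$. The expansion that gave \eqref{eq:normal} also gives
\begin{equation}\label{eq:gap}
\mathcal E(f_\theta)=\mathcal E(f^*)+\Big(\frac12-\frac{n_0}n\Big)\beta^2+\frac1{n\epsilon^2}\sum_z\Big(2\epsilon\,\xi_z^\T h_z-h_z^\T(\hat\Sigma_z-\Sigma_z)h_z\Big).
\end{equation}
By Hoeffding's inequality, the first two terms are $O(\sqrt{\log n/n})$ with probability $1-n^{-2}$.

Identify $\xi$ with $(\xi,0,0)$. By \eqref{eq:good} and \eqref{eq:small}, every block of $F(u)-\epsilon\xi$ has norm $\lessapprox\epsilon^2$. Since $u=BF(u)$ and $\|\xi\|\lessapprox\sqrt N$,
\[
\xi^\T h\ge\epsilon\,\xi^\T B\xi-\widetilde O(\epsilon^2N).
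\]
Restrict the maximum in \eqref{eq:B} to $\zeta^\perp=0$ and $t=0$, where $Q\le2\|h\|^2$. This gives $\xi^\T B\xi\ge\|\Pi\xi\|^2/2$. The quadratic terms in the sum in \eqref{eq:gap} total $\widetilde O(\epsilon^3N)$. Therefore
\[
\mathcal E(f_\theta)\ge\frac{\|\Pi\xi\|^2-\widetilde O(\epsilon N)}n-O\Big(\sqrt{\frac{\log n}n}\Big).
\]
By \eqref{eq:proj} and \eqref{eq:params}, the first term is $\gtrapprox\epsilon^5\Xi$. Since $\Xi\ge\min\{1,(\log n)^{3C/4}n^{-1/2}\}$, it is at least twice the second term when $C$ and $n$ are large. This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:ball}: The Uniform Distribution on the Ball}\label{app:ball}

In this appendix $d$ is fixed, constants may depend on $d$, and events hold with probability tending to one. The data are those of Theorem~\ref{thm:ball}.

\begin{proposition}\label{prop:waves}
Let $n^{-1/3}\lesssim p\le2^{-(d+1)}$ and $\varrho\le1$, with $np\varrho\to\infty$. Put $h=p^{2/(d+1)}$. There is a regular $\theta$ with
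\begin{gather*}
\|\theta\|^2=o\big(h\varrho\sqrt{n/p}\big),\qquad G(\theta)=1+o\big(\varrho\,p^{3/2}\sqrt n\big),\\
\ip y{f_\theta}\gtrsim n^{-3/d}h\varrho,\qquad\|f_\theta\|_{L^\infty(\Bb^d)}^2=o\big(n^{-3/d}h\varrho\big),\qquad\|f_\theta\|_n^2\gtrsim\frac{n^{-6/d}h\varrho}{\log n}.
\end{gather*}
\end{proposition}

Note that $h\le1/4$, and that $hn^{1/d}$ grows at least as a positive power of $n$.

\begin{proof}
\emph{Caps.} As in \citet{liang2025}, choose $J\asymp h^{-(d-1)/2}=h/p$ disjoint caps of the ball, each of depth $2h$. Each cap has mass $\asymp p$ and contains $O(np)$ samples. Rotate a given cap to $\{x_d>1-2h\}$, write $x=(x',x_d)$, and use the coordinates
\[
X=\big(x'/\sqrt h,\ (x_d-1+2h)/h\big).
\]
The closed cap lies in $\{0\le X_d\le2,\ \|X'\|^2\le2(2-X_d)\}$.

Let $w$ be a unit vector with $w_d>0$ and $\|w'\|\le1/4$. The part of the ball where $w^\T X\ge1$ is convex and contains the apex $(0,2)$. It misses the base $X_d=0$, where $w^\T X\le1/2$. So it lies inside the cap. On the subcap $X_d\ge7/4$, which has mass $\asymp p$, we have $w^\T X\in[5/4,3]$.

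\emph{Ridge waves.} Let $\Omega$ be the set of nonzero $k\in\mathbb Z^d$ with $\|k\|\le\Lambda$ whose direction is such a $w$. Choose $\Lambda\lesssim n^{1/d}$ so that $|\Omega|\asymp np\varrho$. Fix a smooth $\vartheta:\Rb\to[0,1]$ that is supported in $[1,4]$ and equals $1$ on $[5/4,3]$. In the coordinates of cap $j$, set
\[
\varphi_{jk}(x)=\vartheta(k^\T X/\|k\|)\exp(\mathrm ik^\T X),\qquad k\in\Omega .
\]
On the ball, $\varphi_{jk}$ vanishes outside cap $j$. It has modulus $1$ on the subcap.

Majorize the indicator of the cap by a fixed smooth, nonnegative, compactly supported function of $X$. Against this weight, integration by parts bounds the inner product of $\varphi_{jk}$ and $\varphi_{jk'}$ by $O((1+\|k-k'\|)^{-d-1})$. Schur's test then gives, for all coefficients $c_k$,
\begin{equation}\label{eq:bessel}
\Eb\Big|\sum_kc_k\varphi_{jk}(x)\Big|^2\lesssim p\sum_k|c_k|^2 .
\end{equation}

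\emph{Fitting the noise.} Define
\[
\mathcal K(x,\hat x)=\frac1{np}\operatorname{Re}\sum_{j,k}\varphi_{jk}(x)\overline{\varphi_{jk}(\hat x)},\qquad
g=\sum_iy_i\mathcal K(\cdot,x_i)=\operatorname{Re}\sum_{j,k}c_{jk}\varphi_{jk},
\]
where $c_{jk}=(np)^{-1}\sum_iy_i\overline{\varphi_{jk}(x_i)}$. We have $|\mathcal K|\lesssim\varrho$, and \eqref{eq:bessel} gives $\Eb_{\hat x}\mathcal K(x,\hat x)^2\lesssim\varrho/n$. The function $g$ is $n^{O(1)}$-Lipschitz. Bernstein's inequality, with union bounds over $(j,k)$ and over a net of polynomial size, gives
\[
\max_{j,k}|c_{jk}|\lesssim\sqrt{\log n/(np)},\qquad\|g\|_{L^\infty(\Bb^d)}\lesssim\sqrt\varrho\,\log n .
\]

Next, $\ip yg=n^{-1}\sum_{i,i'}y_iy_{i'}\mathcal K(x_i,x_{i'})$. The diagonal terms are nonnegative, and those in the subcaps contribute $\gtrsim h\varrho$. The off-diagonal part is centered, with variance at most $2\Eb\mathcal K^2\lesssim h\varrho/n$. This is $o(h^2\varrho^2)$, because $nh\varrho\ge np\varrho\to\infty$. Hence $\ip yg\gtrsim h\varrho$.

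On the sample, $g$ lies in a subspace of dimension at most $2J|\Omega|\lesssim nh\varrho$ that does not depend on $y$. By Markov's inequality, the projection of $y$ onto it has squared empirical norm at most $h\varrho\log n$. The Cauchy--Schwarz inequality then gives $\|g\|_n^2\gtrsim h\varrho/\log n$.

\emph{The network.} Each term $\operatorname{Re}(c_{jk}\varphi_{jk})$ is a function of $w^\T X$, with $w=k/\|k\|$. Its profile is supported in $[1,4]$, and the second derivative has $L^1$ norm $\lesssim|c_{jk}|\Lambda^2$. The piecewise linear interpolant of the profile on a grid is a combination of neurons $\phi(w^\T X-b)$ with $b\in[1,4]$. The absolute values of its coefficients sum to at most that $L^1$ norm. These neurons fire only in cap $j$, and as functions of $\tx$ their weights have norm $O(1/h)$.

With a fine deterministic grid we obtain a network $f_\theta$ within $n^{-10}$ of $n^{-3/d}g$ on the ball. After dropping zero terms it is almost surely regular. The last three claims follow from the bounds on $g$. The path norm in cap $j$ is
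\[
A_j\lesssim n^{-3/d}\,|\Omega|\sqrt{\frac{\log n}{np}}\;\frac{\Lambda^2}h=o\big(\varrho\sqrt{np}\big).
\]
Rescale so that $|v_k|=\|\omega_k\|$. The first two claims follow from $\|\theta\|^2=2\sum_jA_j$ and Lemma~\ref{lem:sharp}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
As in Appendix~\ref{app:params}, assume $\eta\ge n^{-1/2}$. Apply Proposition~\ref{prop:waves} with $p=2^{-(d+1)}\sqrt{\bar\lambda/\eta}\gtrsim n^{-1/3}$ and $\varrho=\Xi\ge n^{-1/2}$. Then
\[
\varrho\sqrt{n/p}\asymp1/\bar\lambda,\qquad\varrho\,p^{3/2}\sqrt n\asymp1/\eta .
\]
So $\lambda\|\theta\|^2=o(1)$ and $G(\theta)=1+o(1/\eta)$. Also $2\loss(\theta)=1-2\ip y{f_\theta}+\|f_\theta\|_n^2\le1$. By \eqref{eq:test}, $\theta\in\Theta(\eta,\lambda)$. The sup norm of $f_\theta$ is $o(1)$, and its population risk is at least $1$. Hence
\[
\Gap(\theta)\ge2\ip y{f_\theta}-\|f_\theta\|_n^2\gtrsim n^{-3/d}h\,\Xi,
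\]
which exceeds $n^{-4/d}\Xi$ for large $n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mse}: Estimation Error}\label{app:mse}

(i) The inequality $\loss_\lambda(\theta)\le\loss_\lambda(\theta_0)$ rearranges to
\[
\tfrac12\|f_\theta-f_{\theta_0}\|_n^2\le\ip\varepsilon{f_\theta}-\tfrac\lambda2\|\theta\|^2-\ip\varepsilon{f_{\theta_0}}+\tfrac\lambda2\|\theta_0\|^2 .
\]
On the event of Lemma~\ref{lem:noise}, $|\ip\varepsilon{f_{\theta_0}}|\lesssim\tau(1+\|\theta_0\|^2)$. By Lemma~\ref{lem:sharp}(b), \eqref{eq:test} and Young's inequality,
\[
\ip\varepsilon{f_\theta}\le C\tau\big(1+\eta^{-1/4}\|\theta\|^{3/2}\big)\le C\tau+\tfrac\lambda2\|\theta\|^2+\frac{C'\tau^4}{\eta\lambda^3}
\]
for absolute constants $C,C'$. Combining these bounds proves (i).

(ii) Apply Proposition~\ref{prop:waves} with $p=2^{-(d+1)}n^{1+6/d}\bar\lambda^2$ and $\varrho=n^{-9/d}\Xi^4$. The hypothesis on $\bar\lambda$ puts $p$ in the required range. We have $\varrho p^{3/2}\sqrt n\asymp1/\eta$, so $np\varrho\asymp\sqrt{n/p}/\eta\to\infty$ and $G(\theta)=1+o(1/\eta)$. Since $\lambda\sqrt{n/p}\lesssim n^{-3/d}$,
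\[
\lambda\|\theta\|^2+\|f_\theta\|_n^2=o\big(n^{-3/d}h\varrho\big)=o\big(\ip y{f_\theta}\big).
\]
Thus $\loss_\lambda(\theta)\le\loss_\lambda(0)=1/2$. So $\theta$ is optimized, and it lies in $\Theta(\eta,\lambda)$ by \eqref{eq:test}. Finally, $\|f_\theta\|_n^2\gtrsim n^{-15/d}h\,\Xi^4/\log n$, which exceeds $n^{-16/d}\Xi^4$ for large $n$.\qed

\section{Technical Lemmas}

\subsection{Standard Inequalities}

Parts (a) and (b) below follow from \citet[Theorems~5.1, 3.2 and~3.3]{bbl2005}. Parts (c) and (d) follow from \citet[Theorems~6.7 and~7.12]{blm2013}.

\begin{lemma}\label{lem:facts}
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item With probability at least $1-\delta$, every halfspace $H\subset\Rb^d$ satisfies $|PH-P_nH|\lesssim\tau\sqrt{\max\{PH,P_nH\}}$.
\item Fix a function class $\mathcal F$ and a loss with values in $[0,4]$ that is $4$-Lipschitz in the prediction. With probability at least $1-\delta$, the population and empirical risks of every $f\in\mathcal F$ differ by
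\[
\lesssim\ \Eb_\sigma\sup_{f\in\mathcal F}|\ip\sigma f|+\sqrt{\log(2/\delta)/n},
\]
where $\sigma$ is a vector of independent uniform signs.
\item Let $Y$ be a function of independent variables, and let $Y_j$ be its infimum over the $j$-th variable. If $\sum_j(Y-Y_j)^2\le v$ always, then $\Pb(Y-\Eb Y>t)\le e^{-t^2/(2v)}$.
\item If $Y\ge0$ is a convex $1$-Lipschitz function of independent uniform signs, then $\Pb\big(Y<(\Eb Y^2)^{1/2}-C-t\big)\le4e^{-t^2/16}$ for an absolute constant $C$.
\end{enumerate}
\end{lemma}

\subsection{Concentration of a Fixed Point}

\begin{lemma}\label{lem:fixed}
Let $\mathcal H=\bigoplus_j\mathcal H_j$ be a finite orthogonal sum of Euclidean spaces of dimension at most $r$. Let $B$ be a linear map on $\mathcal H$ with $\|B\|\le b$. Let $\varpi_j$ be independent random variables with finitely many values, and let $F(\varpi,u)=(F_j(\varpi_j,u_j))_j$. Suppose that each $F_j(\varpi_j,\cdot):\mathcal H_j\to\mathcal H_j$ is $C^2$ and that, everywhere,
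\[
\|F_j\|\le\alpha,\qquad\|\mathrm DF_j\|\le\frac1{4b},\qquad\|\mathrm D^2F_j\|\le c,\qquad\text{where }8b^2c\sqrt r\,\alpha\le1 .
\]
Then $u=BF(\varpi,u)$ has a unique solution $u(\varpi)$. For every unit vector $w\in\mathcal H$ and $t>0$,
\[
\Pb\big(|w^\T u-\Eb\,w^\T u|>t\big)\le2\exp\big(-t^2/(32b^2\alpha^2)\big).
\]
\end{lemma}

\begin{proof}
The map $u\mapsto BF(\varpi,u)$ is a contraction. So the iterates $u^0=0$, $u^{l+1}=BF(\varpi,u^l)$ converge to its unique fixed point.

Fix two configurations $\varpi$ and $\varpi'$. Let $\varpi^{(j)}$ be $\varpi$ with its $j$-th entry replaced by $\varpi_j'$. Let $A^l$ be the matrix with columns $A^l_j=u^l(\varpi^{(j)})-u^l(\varpi)$. We show by induction that its operator norm is at most $4b\alpha$. This is clear for $l=0$.

Write $u=u^l(\varpi)$ and $A=A^l$. Then
\[
A^{l+1}=B\big(S+\mathrm DF(\varpi,u)A+W\big),
\]
where $S$ and $W$ have columns
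\begin{align*}
S_j&=F(\varpi^{(j)},u+A_j)-F(\varpi,u+A_j),\\
W_j&=F(\varpi,u+A_j)-F(\varpi,u)-\mathrm DF(\varpi,u)A_j .
\end{align*}
The column $S_j$ lies in $\mathcal H_j$ and has norm at most $2\alpha$, so $\|S\|\le2\alpha$. The derivative $\mathrm DF$ is block diagonal, so the middle term has norm at most $\|A\|/(4b)$.

Let $A_{ij}$ and $W_{ij}$ be the components of $A_j$ and $W_j$ in $\mathcal H_i$. Taylor's theorem gives $\|W_{ij}\|\le\frac c2\|A_{ij}\|^2$. The nonnegative matrix $[\|A_{ij}\|^2]$ has column sums at most $\|A\|^2$ and row sums at most $r\|A\|^2$. By Schur's test, $\|W\|\le\frac c2\sqrt r\,\|A\|^2$. Altogether,
\[
\|A^{l+1}\|\le2b\alpha+b\alpha+8b^3c\sqrt r\,\alpha^2\le4b\alpha .
\]

Letting $l\to\infty$, we get
\[
\sum_j\big(w^\T u(\varpi^{(j)})-w^\T u(\varpi)\big)^2\le16b^2\alpha^2\qquad\text{for all }\varpi,\varpi' .
\]
For a given $\varpi$, each $\varpi'_j$ can be chosen to minimize $w^\T u(\varpi^{(j)})$. So Lemma~\ref{lem:facts}(c) applies to $w^\T u$ with $v=16b^2\alpha^2$, and likewise to $-w^\T u$.
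\end{proof}

\end{document}
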